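# Time-Optimal Synchronous Counting with Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *synchronous 2-counting*, the $n$ nodes of a complete network start from arbitrary states and must come to agree on the parity of the clock pulses, although $f$ of them are Byzantine. Dolev et al. used SAT solvers to find deterministic algorithms with very few states for $f=1$. Their algorithms trade states against stabilisation time. We show that, for every $f\ge1$, this tradeoff disappears once $n$ is a large enough constant multiple of $f$.

We use their formulation, in which the state of a stabilised node is the counter value itself. First, we prove that for $n\ge 3f+1$ every deterministic algorithm needs $f+2$ rounds, however many states it has. This is one round more than consensus needs. Second, we give a deterministic algorithm with *two states* per node and $n=O(f)$ nodes that stabilises in $f+2$ rounds. Its time and space are exactly optimal, and its resilience is optimal up to a large constant factor. The construction also yields binary consensus in $f+1$ rounds with one-bit messages and $O(f)$ nodes, improving on the $O(f\log f)$ nodes of Coan and Welch.

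## 1 Introduction

**Synchronous Counting.** Each of $n$ nodes is a state machine with $s$ states. In every round, a node sees the states of all nodes and computes its next state from them. It has no other memory. From any initial configuration, the nodes must *stabilise*: after $t$ rounds they alternate in unison between the states $0$ and $1$.

**Byzantine Fault Tolerance.** Up to $f$ nodes are faulty and may show different states to different observers. The remaining nodes have to stabilise regardless. All algorithms in this work are deterministic.

**State of the Art.** Dolev et al. [6] designed algorithms for $f=1$ by computer. Their fastest algorithm has $t=3$ and three states, while their fastest two-state algorithm has $t=4$. For general $f$, Lenzen, Rybicki and Suomela [14] achieve $t=O(f)$ with $O(\log^2 f)$ bits of state. The known time lower bound, $t\ge f+1$, is inherited from consensus.

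**Contributions.** We determine the optimal stabilisation time for $n\ge Cf$, where $C$ is a constant, and show that two states attain it.

**Theorem 1.** *Let $f\ge1$, $n\ge3f+1$ and $s\ge2$. No 2-counting algorithm stabilises in time $f+1$.*

**Theorem 2.** *There is a constant $C$ such that, for all $f\ge1$ and $n\ge Cf$, there is a 2-counting algorithm with $s=2$ states that stabilises in time $f+2$.*

| source | faults | nodes $n$ | states $s$ | time $t$ |
|---|---|---|---|---|
| [6] | $1$ | $\ge6$ | $3$ | $3$ |
| [6] | $1$ | $\ge8$ | $2$ | $4$ |
| [14] | $f$ | $\ge3f+1$ | $2^{O(\log^2f)}$ | $O(f)$ |
| Theorem 3 | $f$ | $\ge(4f+1)(f+2)$ | $2$ | $f+2$ |
| Theorem 2 | $f$ | $\ge Cf$ | $2$ | $f+2$ |

In particular, the three-round algorithm of [6] is time-optimal. The proof of Theorem 2 also gives the following.

**Corollary 1.** *For $f\ge1$ and $n\ge Cf$, binary consensus can be solved in $f+1$ rounds, with each node broadcasting one bit per round.*

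There are two restrictions. Theorem 1 concerns the formulation of [6], which has no separate output mapping. This covers all two-state algorithms, but not algorithms that keep auxiliary data after they have stabilised. Also, our constant $C$ is very large. For small $f$, the simple algorithm of Theorem 3 needs far fewer nodes.

**Structure.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves the lower bound, and Section 5 matches it with $O(f^2)$ nodes. Section 6 builds a clock with a long period from $O(f)$ two-state nodes. Section 7 combines these two constructions, and Section 8 analyses the result.

## 2 Related Work

**Algorithms for Synchronous Counting.** Dolev and Hoch [7] obtain $t=O(f)$ by running many consensus instances in a pipeline. Lenzen, Rybicki and Suomela [14] save space by splitting the network in two and letting the counters of the halves drive the phase king algorithm [3]. Lenzen and Rybicki [13] reduce the message size further. Lenzen and Loss [12] stabilise in $O(r+1)$ rounds when only $r$ nodes are actually faulty. All of these tolerate $f<n/3$, and their number of states grows with $f$ or $n$.

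Our clock uses the halving recursion of [14] and the rotating kings of [3]. As in [12], its analysis follows the half with fewer faults. The additional difficulty is that all levels of the recursion must share the same one-bit nodes. Storing large values in a hierarchy of blocks of finite-state cells is an idea familiar from the cellular automata of Gács [10].

**Consensus with One-Bit Messages.** Bar-Noy and Dolev [2] solve consensus in $f+1$ rounds with $(2f+1)(f+1)$ nodes by passing a majority value along disjoint committees. Section 5 closes their chain into a ring. Coan and Welch [4] reduce the number of nodes to $O(f\log f)$. This is the best earlier bound that we know for exactly $f+1$ rounds and one-bit messages. Neither algorithm is self-stabilising, and both rely on known round numbers.

**Lower Bounds.** Consensus requires $n>3f$ [11] and $f+1$ rounds [9], and both bounds transfer to counting [6]. Our lower bound starts from the bivalency argument of Aguilera and Toueg [1]. An extra round also appears in early-stopping consensus [8], and in early-deciding Byzantine consensus [5], but only when fewer than $f$ faults occur. Here it appears in the worst case, because the adversary can return the system to an earlier configuration.

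## 3 Problem Formulation

**Algorithms.** Write $[k]=\{0,\dots,k-1\}$. An algorithm $A$ consists of a function $A_v\colon[s]^n\to[s]$ for each node $v\in[n]$. We write $A(u)=(A_v(u))_{v\in[n]}$.

**Executions.** Fix a set $F$ of at most $f$ faulty nodes. An *execution* is a sequence $x^0,x^1,\dots\in[s]^n$ with $x^0$ arbitrary. A *view of round $t$* is any vector that agrees with $x^t$ outside $F$. For each $v\notin F$, the adversary picks a view $u$ of round $t$, separately for each node, and $x^{t+1}_v=A_v(u)$.

The entries of $x^t$ in $F$ affect nothing. For convenience we set $x^{t+1}_v=A_v(x^t)$ for $v\in F$. Thus *every* node computes its next state from a view that shows its own state correctly.

The phrase "all views" includes views that the adversary does not pick. A quantity computed from a view *varies* in round $t$ if it is not the same in all views of that round.

**Stabilisation.** An execution *stabilises in time $t$* if, outside $F$, the vectors $x^t,x^{t+1},\dots$ are alternately all $0$ and all $1$, starting with either. An algorithm stabilises in time $t$ if all its executions do, for all $F$.

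**Increasing the Number of Nodes.** If $n\ge4$ and $f<n/2$, an algorithm for $n$ nodes gives an algorithm for $n+1$ nodes with the same $f$, $s$ and $t$ [6, Lemma 6]. Hence each construction is needed for only one value of $n$.

## 4 Lower Bound

Let $f\ge1$ and $n\ge3f+1$, and suppose that $A$ stabilises in time $f+1$.

Let $\mathrm{val}(u)\in\{0,1\}$ be the common state at large even times in the fault-free execution from $u$. Then $\mathrm{val}(A(u))=1-\mathrm{val}(u)$. A stabilised execution can be continued with arbitrary views, so we have the following *closure* property. If $u$ equals $c\in\{0,1\}$ outside a set of at most $f$ nodes, then $A(u)$ equals $1-c$ outside that set, and $\mathrm{val}(u)=c$.

A *critical pair* consists of two vectors that have different values of $\mathrm{val}$ and differ at exactly one node, the *pivot*. Critical pairs exist, since the all-0 and all-1 vectors have different values. If $(u,u')$ is critical, we can change $A(u)$ into $A(u')$ one entry at a time and find another critical pair on the way. We call it a *successor* of $(u,u')$. If the pivot of $(u,u')$ is faulty, the adversary can move the non-faulty nodes from $u$ to either vector of the successor in one round.

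A vector $u$ is *late for $F$* if some execution with faulty set $F$ agrees with $u$ outside $F$ at time $f$.

**Lemma 1.** *If $u$ is late for $F$ and $y$ agrees with $u$ outside $F$, then $A_v(y)=1-\mathrm{val}(u)$ for all $v\notin F$.*

*Proof.* There are at least two non-faulty nodes. Their views are chosen independently, and they must agree at time $f+1$. Hence $A_v(y)$ is one value $c\in\{0,1\}$ for all such $v$ and $y$. By closure, $\mathrm{val}(A(u))=c$. ∎

**Lemma 2.** *Let $G$ be a set of at most $\min\{1,f-1\}$ nodes. There is no critical pair whose vectors are both late for a set $F$ and binary outside $F\cup G$.*

*Proof.* Let $(u,u')$ be such a pair, with pivot $k$. Start from $u$, with faulty set $G\cup\{k\}$. Let $W$ be the set of nodes outside $F\cup G\cup\{k\}$. It is non-empty because $n\ge f+3$.

As long as the configuration agrees with $u$ on $W$, one view agrees with $u$ outside $F$ and another agrees with $u'$ outside $F$. By Lemma 1, the adversary can send each node of $W$ to either $0$ or $1$. So it can keep all of $W$ unchanged forever, a contradiction. ∎

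*Proof of Theorem 1.* First let $f\ge2$. Take critical pairs $P_0,\dots,P_{f+1}$, each a successor of the previous one, with pivots $k_0,\dots,k_{f+1}$. The vectors of $P_f$ are late for $\{k_0,\dots,k_{f-1}\}$. By Lemma 1, the vectors of $P_{f+1}$ are binary outside this set. Starting the execution from $P_1$ shows that they are also late for $F=\{k_1,\dots,k_f\}$. This contradicts Lemma 2 with $G=\{k_0\}$.

Now let $f=1$. It suffices to find nodes $k$ and $m$ such that every binary vector with a $1$ at $k$ is late for $\{m\}$. By closure these vectors include a critical pair, which contradicts Lemma 2 with $G=\emptyset$.

Take a critical pair with pivot $j$, and a successor $(u,u')$ with pivot $k$. By Lemma 1, $k\ne j$, and $A(u)$ and $A(u')$ are opposite constants outside $j$. Hence every vector that equals $A_j(u)$ at $j$ and is binary elsewhere is late for $\{k\}$.

Among these vectors, choose $x$ with $\mathrm{val}(x)=1$ and with $M=\{m\ne j: x_m=1\}$ as small as possible. By closure, $x$ exists and $M\neq\emptyset$. For $m\in M$, let $x^{(m)}$ be $x$ with entry $m$ changed to $0$. Then $\mathrm{val}(x^{(m)})=0$. So outside $k$ we have $A(x)=0$ and $A(x^{(m)})=1$. There are two cases.

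- Suppose $M=\{m\}$. Then $x^{(m)}$ is $0$ outside $j$, so $A_k(x^{(m)})=1$ by closure. Thus every binary vector with a $1$ at $k$ is late for $\{m\}$.
- Suppose $M$ contains two nodes $m$ and $m'$. Every vector $y$ that equals $A_k(x)$ at $k$ and is binary elsewhere is late for both $\{m\}$ and $\{m'\}$. By Lemma 1, $A(y)$ equals $1-\mathrm{val}(y)$ at *all* nodes. These vectors $y$ include a critical pair, with some pivot $m''$. Therefore every binary vector is late for $\{m''\}$. ∎

## 5 A Ring of Committees

From now on the two states are $+1$ (*on*) and $-1$ (*off*), and $\operatorname{sgn}0=+1$.

**Theorem 3.** *For $f\ge1$ and $n\ge(4f+1)(f+2)$, there is a two-state algorithm that stabilises in time $f+2$.*

*Proof.* Let $m\in\{f+1,f+2\}$ be odd. Take disjoint committees $Q_j$, $j\in\mathbb Z_m$, of $4f+1$ nodes each. A node of $Q_{j+1}$ acts on its view as follows.

> 1. If, for some $c$, more than $m/2$ committees each show at least $3f+1$ entries $c$, switch to $-c$.
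> 2. Otherwise, switch to the negation of the majority of $Q_j$.

Once all nodes are in the same state, rule 1 makes them alternate.

Suppose that some node applies rule 1 with value $c$ in a round $t\le f$. The committees concerned have majority $c$ in all views. Hence no node applies rule 1 with $-c$, and the successors of these committees become unanimously $-c$. In round $t+1$ all nodes apply rule 1 with the same value.

Otherwise only rule 2 is used in rounds $0,\dots,f$. Fix $j$. For some $t\le f$, the committee $Q_{j+t}$ has no faulty node. Then $Q_{j+t+1}$ is unanimous at time $t+1$, and unanimity is passed on to $Q_{j+f+1}$ at time $f+1$. So all committees are unanimous at time $f+1$. As $m$ is odd, all nodes then apply rule 1 with the same value. ∎

The committees must be large because all of them are read in every round. If the nodes had a common clock, they could read just one small committee per round and never return to it. We construct such a clock next.

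## 6 A Clock from Two-State Nodes

Logarithms are to base 2, and distances are Hamming distances.

**Theorem 4.** *Let $N\ge16$ be a power of two. There are a two-state algorithm on $6N$ nodes, a set $Y$ of $3N/2$ of these nodes (the register), and codewords $E(j)\in\{\pm1\}^Y$ for $j\in\mathbb Z_{N/2}$, with the following properties.*

1. *Each codeword has exactly $N$ entries $+1$. Distinct codewords are at distance $N/2$.*
2. *A node of $Y$ that sees $Y$ within distance $3N/100$ of $E(j)$ switches to its entry of $E(j+1)$.*
3. *In every execution with $r\le N/2000$ faulty nodes, $Y$ holds a codeword at some time $t\le24r+26\log N$.*

### 6.1 Construction

**Cells.** A *cell* is a dyadic subinterval of $[N]$ of length at least $8$. The cells form a binary tree with root $[N]$. At each position of $[N]$ we place six nodes in two *layers*. Each layer has a *data node*, a *flag node* and a *king node* at that position.

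A cell of depth $d$ *owns* the nodes of layer $d\bmod2$ at its positions. Thus a node typically has many owners, but a cell shares no nodes with its children. Let $r(X)$ be the number of faulty nodes, in both layers, at the positions of cell $X$.

**Registers.** The *flags of $X$* are the flag nodes that $X$ owns in its right half. The *register of $X$* consists of its data nodes and its flags.

Let $H_X(j)$, $j\in\mathbb Z_{|X|/2}$, be distinct non-constant rows of the Sylvester–Hadamard matrix of order $|X|$. They are balanced and have pairwise distance $|X|/2$. The codeword $E_X(j)$ has $H_X(j)$ on the data nodes and all flags on.

In a given view, let $j_X$ be the index of a codeword nearest to the register, with ties broken in a fixed way. Let $\delta_X$ be the distance to this codeword, multiplied by $100/|X|$.

**Actions.** All of the following notions refer to one view. Let $X$ be a cell that is not a leaf. A child $X'$ is *ready* if $\delta_{X'}\le2$. The cell $X$ is *active* if $\delta_X\le8$ or it has a ready child.

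The *step number* $\sigma\in[|X|/4]$ is $j_{X'}$ for the leftmost ready child $X'$. If no child is ready, it is $j_X\bmod|X|/4$. If $4$ divides $\sigma$, there is a *vote*, and its *king* is king node number $\sigma/4$ of $X$. The *action* of $X$ is the first of the following that applies.

> 1. **Keep**, if $\delta_X\le3$, or if there is a vote, the king is on, and $\delta_X\le7$. The register switches to $E_X(j_X+1)$.
> 2. **Reset**, if there is a vote and some child has $\delta_{X'}\le1$. The register switches to $E_X(0)$.
> 3. **Hold**, if there is no vote and $\delta_X\le7$. The data nodes switch to $H_X(j_X+1)$, and each flag retains its state.
> 4. **Drop**, otherwise. The data nodes switch to $H_X(j_X+1)$, and the flags switch off.
>
> In all cases, the king nodes switch on if $\delta_X\le5$ and off otherwise. The flag nodes in the left half switch off.

A leaf is always active. It keeps if $\delta_X\le3$ and resets otherwise.

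Each node *serves* the largest of its owners that is active in its own view: it carries out its part of the action of that cell. If no owner is active, the node switches off. We let $Y$ be the register of the root. Properties 1 and 2 are immediate.

### 6.2 Analysis

Call $X$ *free* in a round if no proper ancestor of $X$ is active in any view. If $r(X)\le|X|/200$, then $\delta_X$ differs by at most $1$ between two views of a round, and so does $\delta_{X'}$ for each child $X'$.

In the next three lemmas, $X$ is not a leaf, $r(X)\le|X|/2000$, and $X$ is free in the rounds concerned.

**Lemma 3.** *If a child $X'$ of $X$ is ready in some view of round $t$, with index $j$, then its register holds $E_{X'}(j+1)$ at time $t+1$.*

*Proof.* All views have $\delta_{X'}\le3$ and $j_{X'}=j$. All larger owners of the nodes of $X'$ are proper ancestors of $X$. So these nodes serve $X'$, and they keep. ∎

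The next lemma is what allows different levels to share nodes.

**Lemma 4.** *Suppose that in all views of round $t$, we have $\delta_X>7$ and no child of $X$ is ready. Then $\delta_X>8$ in all views of round $t+1$.*

*Proof.* Nodes that serve $X$ drop. So a flag of $X$ that is on at time $t+1$ served a proper descendant $Z$ of $X$ in the same layer, and is a flag of $Z$. This cell $Z$ lies in the right half of $X$, and its action was not a drop. Let $\mathcal Z$ be the set of cells that arise in this way.

The cells $Z\in\mathcal Z$ with $r(Z)>|Z|/200$ cover at most $200\,r(X)\le|X|/10$ positions, since the maximal ones are disjoint.

Consider any other $Z\in\mathcal Z$. Either it is a leaf, or some view has $\delta_Z\le7$, or some view has $\delta_{Z'}\le1$ for a child $Z'$. In each case $Z$ is active in all views, so no node serves a smaller cell inside $Z$ in this layer. These cells are therefore pairwise disjoint, and their right halves cover at most $|X|/4$ positions.

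Hence at least $|X|/2-|X|/4-|X|/10=0.15|X|$ flags of $X$ are off at time $t+1$. All views then have $\delta_X\ge14$. ∎

**Lemma 5.** *Consider $\Lambda=4r(X)+8$ consecutive rounds. Suppose that $X$ is active in all their views, and that the step number does not vary and increases by one modulo $|X|/4$ in each round. Then one of these rounds is a vote in which either all views keep, with the same $j_X$, or no view keeps.*

*Proof.* All nodes of $X$ serve $X$. The last $4r(X)+4$ rounds contain $r(X)+1\le|X|/16$ votes, with distinct kings. Let round $t+1$ be one of them with a non-faulty king. Rounds $t-1$ and $t$ belong to the interval and are not votes.

If all views of round $t-1$ have $\delta_X>7$, then all flags are off at time $t$. Otherwise all views of that round have $\delta_X\le8$ and the same $j_X$, so the data nodes hold a word $H_X(\cdot)$ at time $t$. Now consider the view of the king in round $t$.

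- Suppose the king sees $\delta_X\le5$. All views have $\delta_X\le6$ and the same $j_X$, and they keep or hold. The data nodes switch to $H_X(j_X+1)$ and no flag changes from on to off. In round $t+1$ all views have $\delta_X\le7$ and the king is on, so all keep.
- Suppose the king sees $\delta_X>5$. All views have $\delta_X>4$. By the previous paragraph, more than $4|X|/100$ flags are off at time $t$. No view keeps or resets, so these flags stay off. In round $t+1$ all views have $\delta_X>3$ and the king is off, so none keeps. ∎

*Proof of Theorem 4.* Let $X_0,\dots,X_D$ be a path from the root to a leaf that always enters a child with the smaller number of faults. Then $r(X_d)\le r/2^d\le|X_d|/2000$. Define
$$T_D=1,\qquad T_d=T_{d+1}+12\,r(X_d)+26 .$$
We claim that if $X_d$ is free in $T_d$ consecutive rounds, numbered from $0$, then its register holds a codeword at some time $t\le T_d$. The root is always free and $T_0\le24r+26\log N$, so the claim gives property 3.

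The leaf $X_D$ contains no faulty node, so it holds a codeword after one round. Now let $d<D$, $X=X_d$ and $\Lambda=4r(X)+8$. Note that $T_d=T_{d+1}+3\Lambda+2$. Suppose that $X$ holds no codeword up to time $T_d$.

We first show that a child is ready in some view of a round $t_1\le\Lambda+1+T_{d+1}$. Assume not.

Suppose that each of the rounds $0,\dots,\Lambda$ has a view with $\delta_X\le7$. Then $X$ is active in all views of these rounds and never resets, so $j_X$ does not vary and increases by one per round. Lemma 5 gives a round before $\Lambda$ in which all views keep or all views drop. The former produces a codeword. The latter switches all flags off, so that the next round has no view with $\delta_X\le7$. Both are contradictions.

So some round $t\le\Lambda$ has $\delta_X>7$ in all views. By Lemma 4, $X$ is inactive in all views of the rounds $\Lambda+1,\dots,\Lambda+T_{d+1}$. Thus $X_{d+1}$ is free in these rounds. By induction it holds a codeword by time $\Lambda+1+T_{d+1}$, and then it is ready. This contradiction shows that $t_1$ exists.

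By Lemma 3, from round $t_1+1$ on some child has $\delta_{X'}\le1$ in all views. The step number then does not vary and increases by one per round, with at most one break, at the round in which the left child first becomes ready in some view. So the rounds $t_1+1,\dots,t_1+2\Lambda$ contain an interval to which Lemma 5 applies. In the vote that it provides, all views keep with the same index or all views reset. Hence $X$ holds a codeword by time $t_1+2\Lambda+1\le T_d$, a contradiction. ∎

## 7 The Time-Optimal Algorithm

**Overview.** We run 24 independent clocks, so that one of them starts within $r+O(\log f)$ rounds when they contain $r$ faults in total. Each running clock points to a fresh committee of constant size in every round. Until a clock starts, a small ring is used instead. Apart from the last two rounds, the adversary will have to spend one new faulty node on each round of delay.

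To finish at time $f+2$, nodes must *jump* to the counter value on the word of a small committee. If that committee is corrupt, some nodes may jump while others do not, and the jumps overwrite parts of the clocks. However, all jumps of a round go in the same direction. We use this to measure the damage: either the running clocks are still readable, or the damage itself tells every node which value to adopt.

**Nodes.** Let $B=100f$. Let $N$ be the power of two with $300B\le N<600B$, and let $g=26\log N+4$. We assume $f>g$. Theorem 3 covers the finitely many other values of $f$.

We use the following disjoint sets of nodes, where $i=1,\dots,24$:

- a copy of the clock of Theorem 4, with register $Y_i$;
- two *latches* $U_i$ and $L_i$, of $10B$ nodes each;
- committees $K_{i,p}$, $p\in\mathbb Z_{N/2}$, of $40$ nodes each; we write $S$ for the union of all of them;
- a *ring* of committees $Q_j$, $j\in\mathbb Z_{2g+1}$, of $20g$ nodes each;
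- a set $R$ of $10B$ nodes.

The total is $O(N+g^2)=O(f)$. On $R$ and on each latch we fix a pattern with equally many entries $+1$ and $-1$. A node of these sets is *high* if it agrees with the pattern, and *low* otherwise.

**Notation.** For $y\ge0$, let $\operatorname{clip}(x,y)=\operatorname{sgn}(x)\min\{|x|,y\}$. All quantities below are functions of a view. For a set $W$ of nodes:

- $\mathrm{hi}(W)$ is the number of high nodes in $W$;
- $\beta(W)$ is half the sum of the states in $W$;
- $\mathrm{avg}(W)$ is the average of these states;
- $\mathrm{sc}(W)=\operatorname{clip}(2\,\mathrm{avg}(W),1)$ is the *score* of $W$.

**Damage.** Let $E(p_i)$ be a codeword nearest to $Y_i$, and let $d_i$ be its distance from $Y_i$. Let $b_i$ be the number of entries $+1$ in $Y_i$, minus $N$. Let $a_i=\beta(L_i)$ and $\lambda_i=\mathrm{hi}(L_i)$. We always have $|b_i|\le d_i$ and $|a_i|\le\lambda_i$. Define
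$$I_i=\operatorname{clip}(a_i,d_i)+\operatorname{clip}(b_i,\lambda_i),\qquad I=\beta(R)+\sum_iI_i,\qquad J=\operatorname{sgn}(I)\max\{0,\ |I|/B-1\}.$$

**Opinion.** The *weight* of clock $i$ is
$$\alpha_i=\max\bigl\{0,\ \min\{1,\ 7-d_i/B,\ \mathrm{hi}(U_i)/B-1\}\bigr\}.$$
Let $\mu_0$ be the median score of the ring committees, and put
$$\mu_i=\alpha_i\,\mathrm{sc}(K_{i,p_i})+(1-\alpha_i)\,\mu_{i-1},\qquad z=\mu_{24}+J,\qquad w=\operatorname{sgn}z .$$
The value $w$ is the estimate of the current counter value.

A view is *confident* if $|J|\ge2$, or if both $|z|\ge1/2$ and $w\cdot\mathrm{avg}(S)\ge1/2$. A view is *armed* if $|J|\ge3$ or some $\alpha_i>0$.

**Transitions.** Each node acts on its view as follows.

> 1. If the view is confident, and either the node is in $R$ or the view is armed, then **jump**: switch to $-w$.
> 2. Otherwise make the **default move**:
>    - a clock node follows the algorithm of its clock;
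>    - a node of $U_i\cup L_i$ becomes high if $d_i\le8B$, and low otherwise;
>    - a node of $S$ switches to $-w$;
>    - a node of $Q_{j+1}$ switches to $-\operatorname{sgn}(\mathrm{sc}(Q_j)+J)$;
>    - a node of $R$ becomes low.

## 8 Stabilisation Time

### 8.1 Jumps and Damage

Changing one entry of a view changes $I$ by at most $2$, and changes at most one weight, by at most $1/B$. Hence two views of the same round satisfy
$$|\Delta I|\le2f,\qquad|\Delta J|\le0.02,\qquad\sum_i|\Delta\alpha_i|\le0.01. \tag{1}$$

All confident views of a round have the same $w$. Indeed, if one view has $|J|\ge2$, then all views have $|J|>1\ge|\mu_{24}|$ with the same sign, and this sign is $w$. Otherwise every confident view has $w\cdot\mathrm{avg}(S)\ge1/2$, which determines $w$ because $|S|\ge4f$. So all nodes that jump in a round switch to the same state.

**Lemma 6.** *Let $c\in\{\pm1\}$, and suppose that every node that jumps in round $t$ switches to $c$.*

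1. *In $x^{t+1}$ we have $c\,\beta(R)\ge0$ and $cI_i\ge0$ for all $i$. All views of round $t+1$ have $cJ\ge0$. If no node jumps, they all have $J=0$.*
2. *If $\alpha_i>0$ in some view of round $t$, then $p_i$ has the same value $p$ in all views of round $t$. Moreover, each view of round $t+1$ has $|J|\ge3$, or has $\alpha_i=1$ and $p_i=p+1$.*

*Proof.* Let $y$ be the vector that would result if all nodes made their default moves on the same views. Then $x^{t+1}$ arises from $y$ by changing some entries to $c$. In particular $c\,\beta(R)\ge0$. For $I_i$ there are two cases, in which all quantities are evaluated at $x^{t+1}$.

- Suppose all of $L_i$ is low in $y$. Then $ca_i=\lambda_i$, and so
$$cI_i\ge\min\{\lambda_i,d_i\}-\min\{|b_i|,\lambda_i\}\ge0.$$
- Otherwise some view of round $t$ has $d_i\le8B$. All views then show $Y_i$ within $9B\le3N/100$ of one codeword, so $Y_i$ holds the next codeword in $y$. The distance of $x^{t+1}$ from this codeword is $cb_i$. Since $|b_i|\le d_i$, we get $cb_i=d_i$, and so
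$$cI_i\ge\min\{d_i,\lambda_i\}-\min\{|a_i|,d_i\}\ge0.$$

By (1), every view of round $t+1$ has $cI\ge-2f>-B$, and hence $cJ\ge0$. If no node jumps, this holds for both values of $c$.

For part 2, some view of round $t$ has $d_i<7B$. So all views have $d_i\le8B$ and the same $p_i=p$. In $y$, the register $Y_i$ holds $E(p+1)$ and both latches are entirely high. In $x^{t+1}$, each latch therefore has at least $5B$ high nodes, and $ca_i\ge0$. Thus $cI\ge cI_i\ge\min\{d_i,5B\}$, where $d_i$ is the distance to $E(p+1)$.

A view of round $t+1$ with $|J|<3$ has $|I|<4B$. By (1), this forces $d_i<5B$ in $x^{t+1}$. That view then shows $Y_i$ within $6B$ of $E(p+1)$ and has $\mathrm{hi}(U_i)\ge4B$. So it has $\alpha_i=1$ and $p_i=p+1$. ∎

Call a round *decisive* if all its views are confident, and *open* otherwise. By (1), no view of an open round has $|J|\ge3$.

**Lemma 7.** *If round $t$ is decisive, then round $t+1$ is decisive with the opposite $w$, and all its views are armed. Hence the execution stabilises in time $t+2$. If all views of round $t$ are armed too, it stabilises in time $t+1$.*

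*Proof.* All nodes of $R$ jump to $c=-w$. By Lemma 6, $cI\ge5B$ in $x^{t+1}$, so all views of round $t+1$ have $cJ\ge3$. In a decisive round whose views are all armed, every node jumps. The rest follows by induction. ∎

### 8.2 Open Rounds

By Lemma 7, the open rounds form an initial segment of the execution. Lemma 6 gives the following *persistence* property. Once $\alpha_i>0$ in some view, we have $\alpha_i=1$ in all views of all later open rounds, and $p_i$ increases by one per round.

Let $\tau$ be the first round in which some view has a positive weight, with $\tau=\infty$ if there is none. In open rounds after $\tau$, the ring has no effect on $z$. We use the following terms.

- The ring is *sound* if it contains fewer than $g$ faulty nodes.
- $K_{i,p}$ is *in use* in a round if some view has $\alpha_i>0$ and $p_i=p$.
- A round is *heavy* if a committee in use has at least three faulty nodes.
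- Round $t$ is *calm* if it is open and not heavy, and either the ring is sound or $t>\tau$.
- A round is *clear* if $w$ does not vary in it.

Suppose at most a $1/20$ fraction of a committee is faulty. Then its score differs by at most $0.2$ between views. If the committee is unanimously $c$, its score is $c$ in all views. In a calm round this applies to every committee that affects $z$.

**Lemma 8.** *If round $t$ is calm and not clear, no node jumps in it. If round $t+1$ is calm, then round $t$ is not clear.*

*Proof.* In a calm round, $\mu_{24}$ differs between views by at most $0.2+2\sum_i|\Delta\alpha_i|$. By (1), $z$ differs by at most $0.24$. If $w$ takes both values, then $|z|<1/2$ in all views, so no view is confident.

For the second statement, suppose that round $t$ is clear, with $w=-c$. Then all of $S$ switches to $c$, and so does every node that jumps. In all views of round $t+1$ we have $cJ\ge0$, and all committees in use have score $c$. If $t\ge\tau$, this gives $\mu_{24}=c$.

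If $t<\tau$, the ring is sound and $z=\mu_0+J$ in round $t$. The quantity $J$ and the scores of the ring committees depend on pairwise disjoint sets of nodes. So a single view maximises $cJ$ and all the values $c\cdot\mathrm{sc}(Q_j)$. In this view $w=-c$, so $\operatorname{sgn}(\mathrm{sc}(Q_j)+J)=-c$ for at least $g+1$ indices $j$. By the choice of the view, the same holds for these indices in all views. The corresponding committees $Q_{j+1}$ become unanimously $c$. Hence $\mu_0=c$ in all views of round $t+1$, and again $\mu_{24}=c$.

In both cases all views of round $t+1$ have $cz\ge1$ and $c\cdot\mathrm{avg}(S)\ge1/2$. So round $t+1$ is decisive, a contradiction. ∎

Call a ring committee $Q$ *unsettled* in a round if $\mathrm{sc}(Q)+J$ varies in it.

**Lemma 9.** *Suppose that the ring is sound, that round $t\le\tau$ is calm, and that some ring committee is unsettled in round $t$. Then $t<g$. Moreover, the ring, the clocks, $R$ and the latches $L_i$ together contain at least $t+1$ faulty nodes.*

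*Proof.* No committee is in use before round $\tau$, so rounds $0,\dots,t$ are calm. By Lemma 8, no node jumps before round $t$. By Lemma 6, $J=0$ in all views of rounds $1,\dots,t$.

If $Q_{j+1}$ is unsettled in one of these rounds, it contains a faulty node and is not unanimous. So $Q_j$ was unsettled in the previous round. Going backwards, we find $t$ consecutive committees that each contain a faulty node. Since the ring is sound, $t<g$.

The committee before them is unsettled in round $0$. Either it contains a further faulty node, or $J$ varies in round $0$. In the latter case there is a faulty node in $R$ or in some $Y_i\cup L_i$. ∎

### 8.3 Charging Rounds to Faults

**Lemma 10.** *Suppose that rounds $0,\dots,f$ are open. Then $\tau\le f$. If the ring is not sound, the ring and the clocks together contain at least $\tau+3$ faulty nodes.*

*Proof.* Let $\tau'=\min\{\tau,f+1\}$. No view is armed before round $\tau'$, so until then the clocks and latches make default moves.

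Let $r$ be the number of faulty nodes in the clocks. Some clock $i$ has at most $r/24\le N/2000$ of them. If it runs undisturbed, Theorem 4 shows that $Y_i$ holds a codeword by time $r+26\log N$, and one round later $\alpha_i=1$. Therefore
$$\tau'\le r+26\log N+1=r+g-3.$$
If the ring is not sound, the ring and the clocks contain at least $r+g\ge\tau'+3$ faulty nodes. Then $\tau'\le f-3$, so $\tau=\tau'$.

If the ring is sound and $\tau>f$, then rounds $f-1$ and $f$ are calm. By Lemma 8, $z=\mu_0+J$ varies in round $f-1$, so some ring committee is unsettled. Lemma 9 gives $f-1<g$, contrary to $f>g$. ∎

**Lemma 11.** *If rounds $0,\dots,f$ are open, then round $f$ is clear and round $f+1$ is decisive.*

*Proof.* Suppose not. Put $e=f+1$ if round $f+1$ is open. Otherwise put $e=f$; in this case round $f$ is not clear. We charge the rounds $0,\dots,f$ to distinct faulty nodes, which is impossible.

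*Heavy rounds.* By persistence and $N/2>f+2$, each committee $K_{i,p}$ is in use in at most one of the rounds $0,\dots,e$. For each heavy round $t\le e$, charge rounds $t-1$, $t$ and $t+1$ to three faulty nodes of a committee in use in round $t$.

*A ring that is not sound.* In this case, charge rounds $0,\dots,\tau+1$ to faulty nodes of the ring and the clocks, using Lemma 10.

*Remaining rounds.* Let $t\le f$ be a round not yet charged. Those of $t-1$, $t$, $t+1$ that lie in $\{0,\dots,e\}$ are calm. So round $t$ is not clear, by Lemma 8 if $t<e$ and by assumption if $t=e$. If $t\ge1$, Lemma 8 also shows that no node jumps in round $t-1$, so $J=0$ in all views of round $t$.

Since $z$ varies in round $t$, one of the following holds:

- **(a)** $t\le\tau$ and some ring committee is unsettled;
- **(b)** a committee in use contains a faulty node;
- **(c)** some weight $\alpha_i$ varies.

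The possibility that $t=0$ and $J$ varies is included in (a), because $J$ and the ring scores depend on disjoint sets of nodes.

A remaining round of type (a) can exist only if the ring is sound. If there is one, let $t_1$ be the last, and charge rounds $0,\dots,t_1$ to the faulty nodes given by Lemma 9. All rounds still uncharged are of type (b) or (c).

Charge a round of type (b) to a faulty node of the committee concerned. This committee is in use in no other round up to $e$, so none of its nodes has been charged.

Now let $t\ge1$ be of type (c). Some view has $\alpha_i>0$, so some node of $U_i$ is high in $x^t$. No node jumped in round $t-1$. Hence that node saw $d_i\le8B$, and $Y_i$ holds a codeword at time $t$. So $d_i\le f$ in all views of round $t$, and $\alpha_i$ can vary only because $U_i$ contains a faulty node. Charge round $t$ to this node. By persistence $\alpha_i$ varies in at most one open round, so $U_i$ is charged at most once.

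Finally, suppose that round $0$ is still uncharged. It is of type (c), so $U_i\cup Y_i$ contains a faulty node, and we charge the round to it. In this situation no charges were made through Lemma 9 or Lemma 10, since both would cover round $0$. So this node has not been charged before. ∎

*Proof of Theorem 2.* If some round $t\le f$ is decisive, Lemma 7 gives stabilisation in time $f+2$. Otherwise round $f+1$ is decisive by Lemma 11. By Lemma 10 and persistence, some weight is positive in a view of round $f$. By Lemma 6, all views of round $f+1$ are then armed. Lemma 7 again gives stabilisation in time $f+2$. ∎

*Proof of Corollary 1.* For the finitely many $f\le g$, use the algorithm of Bar-Noy and Dolev [2] described in Section 2. Otherwise each node takes its input in $\{\pm1\}$ as its initial state and runs rounds $0,\dots,f$ of our algorithm. Any surplus nodes only listen. Each node decides $(-1)^fw$, computed from its view of round $f$.

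Round $f$ is clear, either because it is decisive or by Lemma 11. So the non-faulty nodes agree. If all their inputs equal $c$, we may take $x^0$ to be constantly $c$. Then $c\,\beta(R)=5B$ and $ca_i,cb_i>0$, so $cI\ge5B$. Thus round $0$ is decisive with $w=c$. By Lemma 7, the decision is $c$. ∎

## 9 Conclusions

Without an output mapping, and for $n\ge Cf$, the optimal stabilisation time of deterministic 2-counting is exactly $f+2$ for every number of states $s\ge2$. A tradeoff between time and space can therefore occur only when $n<Cf$.

Two questions remain open. The first is the smallest $n$ for which two states suffice, with or without optimal time. For $f=1$ and unrestricted time the answer is $6$ [6], while our general bound is far from $3f+1$. The second is whether an output mapping can save the extra round.
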